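\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CONGEST}{\textsc{CONGEST}}
\newcommand{\LOCAL}{\textsc{LOCAL}}
\newcommand{\Sweep}{\textsc{Sweep}}
\newcommand{\Main}{\textsc{Two-Sweep-MIS}}

\title{Distributed MIS in $O(\log\log n)$ Awake Complexity\\ Without Shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dufoulon, Moses Jr., and Pandurangan [PODC 2023] proved that a maximal independent set (MIS) can be computed with high probability in the sleeping $\CONGEST$ model with $O(\log\log n)$ awake complexity and $O(\log^7 n\log\log n)$ round complexity. Ghaffari and Portmann [PODC 2023] lowered the round complexity to $O(\log^2 n)$. Both proofs shatter the graph into small components and then build a spanning tree of each component by repeatedly merging clusters.

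We give a short, self-contained proof that needs neither step. Our Monte Carlo algorithm runs one greedy procedure twice. The first run leaves a graph of maximum degree $O(\log n)$, as a single potential function shows. The remaining nodes then color themselves by exchanging random lists, and the second run completes the MIS. In any anonymous $n$-node network whose nodes know a polynomial upper bound on $n$, the algorithm uses $O(\log\log n)$ awake rounds per node, $O(\log^2 n)$ rounds in total, and $O(\log n)$-bit messages, and it succeeds with probability at least $1-1/n$. These bounds match those of Ghaffari and Portmann; our contribution is the simpler algorithm and proof.
\end{abstract}

\section{Introduction}

\subsection{Maximal Independent Set Problem}

A set $M$ of nodes of a graph is \emph{independent} if it contains no two neighbors. It is a \emph{maximal independent set} (MIS) if, in addition, every node outside $M$ has a neighbor in $M$. In the distributed problem the graph is the communication network, and each node must output whether it belongs to $M$.

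The randomized algorithms of Luby~\cite{Luby} and of Alon, Babai, and Itai~\cite{ABI} solve the problem in $O(\log n)$ rounds on $n$-node graphs. Kuhn, Moscibroda, and Wattenhofer~\cite{KMW} proved that $\Omega(\sqrt{\log n/\log\log n})$ rounds are necessary, and a recent preprint of Khoury and Schild~\cite{KS} raises this to $\Omega(\log n/\log\log n)$.

\subsection{Awake Complexity}

Round lower bounds do not force a node to take part in every round. This matters for battery-powered devices, which save energy by switching their radios off. The sleeping model of Chatterjee, Gmyr, and Pandurangan~\cite{CGP} therefore charges a node only for the rounds in which it is awake. Dufoulon, Moses Jr., and Pandurangan~\cite{DMP} showed that $O(\log\log n)$ awake rounds per node suffice for MIS, exponentially fewer than the number of rounds that must elapse. Their theorem is the subject of this paper.

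\subsection{Model and Complexity Measures}\label{sec:model}

We use the model of~\cite{DMP}.

\medskip\noindent\textbf{Distributed Computing Model.}
The network is an arbitrary undirected graph $G=(V,E)$ with $n$ nodes. Nodes have no identifiers, and they tell their incident edges apart by port numbers. Each has private randomness, and all know a common number $N\ge 2$ with $n\le N\le n^{O(1)}$. Time is divided into synchronous rounds, numbered by a common clock. A message has $O(\log n)$ bits, as is usual in the $\CONGEST$ model.

\medskip\noindent\textbf{Sleeping Model.}
An awake node can compute, send one message to each neighbor, and receive the messages sent to it in that round. A sleeping node does none of this, and messages addressed to it are lost. All nodes start awake, and a node that goes to sleep chooses the round in which it will wake. The \emph{awake complexity} is the largest number of rounds in which any one node is awake. The \emph{round complexity} is the number of rounds until all nodes have finished.

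\subsection{Our Contributions}

The two existing proofs of the $O(\log\log n)$ bound~\cite{DMP,GP23} devote much of their effort to organizing small connected components so that each can act as a unit. This suggests the following question.

\begin{center}
\fbox{\parbox{0.8\textwidth}{\centering\emph{Can MIS be solved in $O(\log\log n)$ awake rounds by an elementary algorithm that never forms clusters?}}}
\end{center}

We show that it can. In the model of Section~\ref{sec:model}, our algorithm always has $O(\log\log n)$ awake complexity and $O(\log^2 n)$ round complexity, and it outputs an MIS with probability at least $1-1/n$ (Theorem~\ref{thm:main}). This implies the main theorem of~\cite{DMP}, which allows $O(\log^7 n\log\log n)$ rounds. It also implies the second result of that paper, which allows $O((\log\log n)\log^* n)$ awake rounds and $O((\log^3 n)(\log\log n)\log^* n)$ rounds.

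The proof occupies Sections~\ref{sec:prelim}--\ref{sec:main} and uses no result from the literature. Its probabilistic tools are the union bound and Markov's inequality.

\section{Related Work and Comparison}

\noindent\textbf{Prior Work in the Sleeping Model for MIS.}
The first algorithms in this model have constant node-averaged awake complexity, but their worst-case bound is $O(\log n)$~\cite{CGP,GP22}.

The algorithm of~\cite{DMP} simulates randomized greedy MIS in batches. A residual sparsity lemma and a branching process argument show that each batch splits into components of size $O(\log n)$. Each component builds a labeled distance tree by the deterministic merging algorithm of Augustine, Moses Jr., and Pandurangan~\cite{AMP}. It then ranks its nodes and distributes a random permutation over the tree. The output is the greedy MIS of a uniformly random order. That property is not part of their theorem, and we do not claim it for our algorithm.

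The closest work is that of Ghaffari and Portmann~\cite{GP23}, whose algorithm has the same bounds as ours and consists of three phases. The first reduces the maximum degree to $O(\log^2 n)$, and is analyzed through two inductive invariants and a Chernoff bound. The second invokes Ghaffari's shattering and clustering results~\cite{Gha16,Gha19}. The third merges clusters, using colorings and matchings of a cluster graph, and then selects a successful run among parallel executions of an MIS algorithm.

Our first sweep is their first phase with a different sequence of probabilities. In particular, the idea of letting each node try only once, at a time drawn in advance, is theirs. Slowly increasing marking probabilities appear earlier, for example in Afek et al.~\cite{Afek}. We replace the two invariants by one potential function, which also gives the smaller degree bound $O(\log n)$. We replace the second and third phases by an exchange of random lists and a second call to the same procedure.

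\medskip\noindent\textbf{Other Works in the Sleeping Model.}
Barenboim and Maimon~\cite{BM} solve MIS deterministically, given identifiers, in $O(\log\Delta+\log^* n)$ awake rounds on graphs of maximum degree $\Delta$. They compute Linial's $O(\Delta^2)$-coloring~\cite{Linial} and process the color classes in order, waking nodes according to a virtual binary tree. We take both the tree schedule and the plan of coloring first from them. Dufoulon, Fraigniaud, Rabie, and Zheng~\cite{DFRZ} apply their algorithm after a degree reduction to solve list coloring.

The algorithm of~\cite{BM} is stated for the $\LOCAL$ model, but for MIS the nodes need only pass one bit along the schedule. Running it after the first phase of~\cite{GP23} would therefore already avoid shattering, at the cost of $O(\log^4 n)$ rounds. We have not seen this combination recorded. Our proof follows its outline and simplifies both halves. In the second half, it replaces identifiers and Linial's algorithm by a short random experiment. This experiment is a form of the multi-trial technique of Schneider and Wattenhofer~\cite{SW}, and a randomized counterpart of one step of Linial's color reduction.

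\section{High-level Overview and Techniques}

\noindent\textbf{Procedure \Sweep.}
There are $T=O(\log^2 n)$ time slots, and each node holds at most one. When its slot arrives, a node with no neighbor in $M$ \emph{claims} a place in $M$. It gets the place unless a neighbor claims in the same slot. Because a node acts only once, the binary tree schedule implements this with $O(\log T)=O(\log\log n)$ awake rounds.

\medskip\noindent\textbf{The First Sweep.}
Nodes draw their slots at random, with a claiming probability that grows slowly over time. Two kinds of neighbor may contribute to the final degree of a node $v$: those still waiting for their slot, and those whose claim has failed. We count both in a single \emph{load}. A failed neighbor has weight $1$, and a waiting neighbor has a weight that rises to $1$, increasing in each slot by exactly the claiming probability.

Suppose that $v$ expects $\mu$ claims from its neighbors in some slot. Then its load grows by at most $2\mu$ in expectation. While all loads are small, claims rarely collide, so a neighbor of $v$ joins $M$ with probability at least $\mu/2$. Thus $v$ cannot gain load without a proportional chance of being removed, and w.h.p.\ no load exceeds $O(\log n)$. At the end, the load is the degree.

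\medskip\noindent\textbf{The Second Sweep.}
Each remaining node proposes $O(\log n)$ random slots and keeps one that no neighbor proposed. The proposals take $O(\log n\log\log n)$ bits, and hence $O(\log\log n)$ rounds to send. Now no claims collide, and a second sweep makes $M$ maximal.

\section{Preliminaries: Notation and Randomized Techniques}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base $2$. Let $K$ be the least power of two with $K\ge128\log N$, and let $T=K^2$. A \emph{slot} is an integer in $\{0,\dots,T-1\}$. A node is \emph{free} with respect to a set $M$ if it is not in $M$ and has no neighbor in $M$. We use the inequalities $1+y\le e^y\le 1+2y$ for $0\le y\le1$, and $(1+1/m)^m\ge2$ for integers $m\ge1$.

\subsection{The Slot Process}

We first describe the basic process without regard to sleeping. It starts from an independent set $M_0$. Each free node $v$ holds a value $\tau(v)$, which is a slot or $\infty$, and all other nodes have $\tau(v)=\infty$. Write $U_t$ for the set of nodes that are free with respect to $M_t$. For $t=0,\dots,T-1$:
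\begin{quote}
The nodes $v\in U_t$ with $\tau(v)=t$ \emph{claim}. The set $M_{t+1}$ consists of $M_t$ and all claiming nodes that have no claiming neighbor.
\end{quote}

\begin{observation}\label{obs:process}
The set $M_T$ is independent. If all nodes of $U_0$ hold slots, and adjacent ones hold different slots, then $M_T$ is an MIS.
\end{observation}

\begin{proof}
Nodes added in slot $t$ have no neighbor in $M_t$ and are pairwise nonadjacent. Under the additional hypothesis every claim succeeds. A node $v\in U_T$ would also lie in $U_{\tau(v)}$, so it would have claimed and joined. Hence $U_T=\emptyset$.
\end{proof}

\subsection{Degree Reduction}\label{sec:degree}

For $0\le t\le T$, define
\[
x_t=(1+1/K)^{t-T}\qquad\text{and}\qquad p_t=x_t/K .
\]
Then
\begin{equation}\label{eq:x}
x_0\le 2^{-K}\le 1/n,\qquad x_{t+1}=x_t+p_t,\qquad x_T=1 .
\end{equation}
Each node $v$ tosses one coin for every slot $t$, which shows heads with probability $p_t$. All coins are independent. Let $\tau_1(v)$ be the first slot whose coin shows heads, or $\infty$ if there is none.

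\begin{lemma}\label{lem:degree}
Run the slot process with $M_0=\emptyset$ and $\tau=\tau_1$. With probability at least $1-2/N^3$, the induced graph $G[U_T]$ has maximum degree at most $K/4$.
\end{lemma}

\begin{proof}
At time $t$, call a node $u\in U_t$ \emph{waiting} if $\tau_1(u)\ge t$. Give the waiting nodes weight $x_t$ and the other nodes of $U_t$ weight $1$. The \emph{load} $L_t(v)$ of a node $v\in U_t$ is the total weight of its neighbors in $U_t$. Put
\[
a=9/8\qquad\text{and}\qquad Z_t=\sum_{v\in U_t}a^{L_t(v)} .
\]
By~\eqref{eq:x}, every initial load is at most $1$, so $Z_0\le 2N$. Also by~\eqref{eq:x}, $L_T(v)$ is the degree of $v$ in $G[U_T]$. It therefore suffices to show that $Z_T\le a^{K/4}$ with the stated probability.

Let $\mathcal H_t$ be the outcomes of all coins for slots before $t$. They determine $U_t$, the waiting nodes and the loads. Given $\mathcal H_t$, the waiting nodes claim in slot $t$ independently, each with probability $p_t$, and no other node claims. We prove that for $t<T$,
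\begin{equation}\label{eq:step}
Z_t\le a^{K/4}\quad\Longrightarrow\quad \E[Z_{t+1}\mid\mathcal H_t]\le Z_t .
\end{equation}

Condition on an $\mathcal H_t$ with $Z_t\le a^{K/4}$, so that every load is at most $K/4$. For $u\in U_t$, let $d(u)$ be its number of waiting neighbors and let $\mu(u)=p_t\,d(u)$. Then
\[
\mu(u)=x_t\,d(u)/K\le L_t(u)/K\le 1/4 .
\]
Fix $v\in U_t$, write $\mu=\mu(v)$, and let $X$ be the number of its neighbors that claim in slot $t$.

\smallskip\noindent\emph{The load grows slowly.}
A waiting neighbor gains weight at most $p_t$ if it does not claim, and at most $1$ if it does. No other node gains weight, and $U_{t+1}\subseteq U_t$. So if $v\in U_{t+1}$, then $L_{t+1}(v)\le L_t(v)+\mu+X$. Since $X$ is binomial with parameters $d(v)$ and $p_t$,
\begin{equation}\label{eq:grow}
\E\bigl[a^{\mu+X}\bigr]=a^{\mu}\,(1+p_t/8)^{d(v)}\le e^{\mu/8}\,e^{\mu/8}\le 1+\mu/2 .
\end{equation}

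\noindent\emph{The node may be removed.}
For each waiting neighbor $u$ of $v$, consider the event that $u$ claims and no other node adjacent to $u$ or to $v$ claims. By independence and a union bound, its probability is at least $p_t(1-\mu(u)-\mu(v))\ge p_t/2$. These $d(v)$ events are disjoint, and each puts a neighbor of $v$ into $M_{t+1}$. Hence
\begin{equation}\label{eq:kill}
\Pr[v\notin U_{t+1}]\ge \mu/2 .
\end{equation}

As $a^{\mu+X}\ge1$, inequalities~\eqref{eq:grow} and~\eqref{eq:kill} give
\[
\E\bigl[a^{\mu+X}\,\mathbf 1_{\{v\in U_{t+1}\}}\bigr]\le \E\bigl[a^{\mu+X}\bigr]-\Pr[v\notin U_{t+1}]\le 1 .
\]
So the expected contribution of $v$ to $Z_{t+1}$ is at most $a^{L_t(v)}$. Summing over $v\in U_t$ proves~\eqref{eq:step}.

Finally, let $\sigma$ be the first time $t$ with $Z_t>a^{K/4}$, or $T$ if there is none. By~\eqref{eq:step}, $\E[Z_{\min(t,\sigma)}]$ does not increase with $t$, so $\E[Z_\sigma]\le Z_0\le 2N$. Since $a^8\ge2$, we have $a^{K/4}\ge2^{K/32}\ge N^4$. Markov's inequality now yields
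\[
\Pr\bigl[Z_T>a^{K/4}\bigr]\le\Pr\bigl[Z_\sigma>a^{K/4}\bigr]\le 2/N^3 .\qedhere
\]
\end{proof}

\subsection{Coloring from Random Lists}\label{sec:color}

Let $U\subseteq V$. Each $v\in U$ draws a list $y_0(v),\dots,y_{K-1}(v)$ of independent uniform numbers in $\{0,\dots,K-1\}$. It finds the least index $i$ such that $y_i(v)\ne y_i(u)$ for all its neighbors $u\in U$, and takes the slot $\tau_2(v)=iK+y_i(v)$. If there is no such index, or if $v\notin U$, then $\tau_2(v)=\infty$.

\begin{lemma}\label{lem:color}
Adjacent nodes never take the same slot. If $G[U]$ has maximum degree at most $K/4$, then all nodes of $U$ take a slot with probability at least $1-1/N^3$.
\end{lemma}

\begin{proof}
Two neighbors with the same slot would have the same index $i$ and the same value $y_i$, which the rule forbids. For a given $v\in U$, each index is unusable with probability at most $(K/4)/K=1/4$, independently of the other indices. So $v$ takes no slot with probability at most $4^{-K}\le N^{-4}$. A union bound over $U$ completes the proof.
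\end{proof}

\section{Auxiliary Procedures}\label{sec:aux}

\subsection{The Wake-up Schedule}

The following is the virtual binary tree of~\cite{BM} (see also~\cite{DMP,GP23}), expressed in binary notation. Write slots as numbers of $\log T$ bits. For a slot $t$ and a bit position $j$, let $r_j(t)$ be obtained from $t$ by setting bit $j$ to $1$ and all lower bits to $0$. Let $W(t)$ be the set of the $\log T$ slots $r_j(t)$, and put $W(\infty)=\emptyset$.

\begin{observation}\label{obs:tree}
For any slots $s<t$, there is an $r\in W(s)\cap W(t)$ with $s<r\le t$.
\end{observation}

\begin{proof}
Let $j$ be the highest position in which $s$ and $t$ differ. Bit $j$ is $0$ in $s$ and $1$ in $t$, so $r=r_j(s)=r_j(t)$ has the required property.
\end{proof}

\subsection{The Slot Process in the Sleeping Model}

Each node is in one of the states \emph{in}, \emph{out} and \emph{undecided}. We say that the states \emph{represent} an independent set $M$ if the \emph{in} nodes are exactly those of $M$, and the \emph{undecided} nodes are exactly those free with respect to $M$. In an \emph{announcement round}, each awake \emph{in} node sends a bit to all its neighbors, and each awake \emph{undecided} node that receives such a bit becomes \emph{out}.

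\medskip\noindent\textbf{Procedure $\Sweep(\tau)$.}
Each slot $t=0,\dots,T-1$ takes two rounds.
\begin{enumerate}
\item The nodes $v$ with $t\in W(\tau(v))$ wake up for an announcement round.
\item The nodes $v$ with $\tau(v)=t$ wake up. Each of them that is \emph{undecided} sends a claim to all its neighbors, and becomes \emph{in} if it receives no claim.
\end{enumerate}
After the last slot, all nodes wake up for one more announcement round.

\begin{lemma}\label{lem:sweep}
Suppose that the states represent $M_0$, and that only undecided nodes hold slots. After $\Sweep(\tau)$, the states represent the set $M_T$ of the slot process. The procedure takes $2T+1$ rounds, keeps each node awake for at most $\log T+2$ of them, and uses one-bit messages.
\end{lemma}

\begin{proof}
The costs are immediate from the description. We show by induction that the \emph{in} nodes at the start of slot $t$ are those of $M_t$. For the inductive step, it suffices to check that a node $v$ with $\tau(v)=t$ sends a claim exactly when $v\in U_t$.

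If $v\in U_t$, then $v$ has received no announcement, so it is undecided and sends a claim. Suppose that $v\notin U_t$. The node $v$ was free at the start and cannot join before slot $t$, so some neighbor $u$ joined in a slot $s=\tau(u)<t$. By Observation~\ref{obs:tree}, both $u$ and $v$ are awake in the announcement round of a slot $r$ with $s<r\le t$. Thus $v$ is \emph{out} before the second round of slot $t$, and sends no claim.

A node becomes \emph{out} only if it has an \emph{in} neighbor, and after the final announcement every node with such a neighbor is \emph{out}. So the states represent $M_T$.
\end{proof}

\section{MIS in $O(\log\log n)$ Awake Rounds}\label{sec:main}

\noindent\textbf{Description of \Main.}
Algorithm~\ref{alg:main} runs $\Sweep$ twice, first with the slots of Section~\ref{sec:degree} and then with those of Section~\ref{sec:color}. Every step lasts a number of rounds that depends only on $N$, so all nodes know when the next one begins.

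\begin{algorithm}[ht]
\caption{\Main{} for node $v$}\label{alg:main}
\begin{algorithmic}[1]
\State Become \emph{undecided}, and draw $\tau_1(v)$ as in Section~\ref{sec:degree}.
\State Run $\Sweep(\tau_1)$.\label{line:first}
\State Set $\tau_2(v)=\infty$.
\If{$v$ is \emph{undecided}}\Comment{other nodes sleep for these $\log K$ rounds}
  \State Draw $y_0(v),\dots,y_{K-1}(v)$ as in Section~\ref{sec:color}.
  \For{$j=0,\dots,\log K-1$}
    \State Send bit $j$ of each of the $K$ numbers to all neighbors, in one message.
  \EndFor
  \State Compute $\tau_2(v)$ from the lists received.
\EndIf
\State Run $\Sweep(\tau_2)$.
\State Output ``in the MIS'' if $v$ is \emph{in}, and ``not in the MIS'' otherwise.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Analysis of \Main.}

\begin{theorem}\label{thm:main}
Let $G$ be an anonymous $n$-node network whose nodes know a polynomial upper bound $N$ on $n$. In the sleeping $\CONGEST$ model, \Main{} always has $O(\log\log n)$ awake complexity and $O(\log^2 n)$ round complexity, and always outputs an independent set. This set is an MIS with probability at least $1-1/n$.
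\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sweep}, the two sweeps and the exchange of lists take $4T+\log K+O(1)$ rounds, and each node is awake for at most $2\log T+\log K+O(1)$ of them. No message has more than $K$ bits. Since $K=O(\log n)$ and $T=K^2$, the complexity bounds follow.

By Lemma~\ref{lem:sweep}, each sweep carries out the slot process, the first from the empty set and the second from the result of the first. The output is therefore independent, by Observation~\ref{obs:process}.

Let $U$ be the set of undecided nodes after line~\ref{line:first}. By Lemma~\ref{lem:degree}, $G[U]$ has maximum degree at most $K/4$, except with probability $2/N^3$. Fix any such $U$; the lists are drawn with fresh randomness. By Lemma~\ref{lem:color}, except with probability $1/N^3$, all nodes of $U$ take slots and adjacent ones take different slots. In that case the second sweep produces an MIS, by Observation~\ref{obs:process}. The failure probability is at most $3/N^3\le1/N\le1/n$.
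\end{proof}

For any constant $c\ge1$, running the algorithm with $N^c$ in place of $N$ lowers the failure probability to $n^{-c}$ and changes the costs only by constant factors.

\section{Conclusion}

The $O(\log\log n)$ awake bound for MIS follows from two runs of one greedy procedure and a single potential function. Two questions raised in~\cite{DMP} are not settled by this argument: whether the awake bound is optimal, and whether it can be attained in $O(\log n)$ rounds. For the second, both sweeps would have to be shortened, as each uses $\Theta(\log^2 n)$ slots.

\end{document}
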